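# THE PRICE OF FREQUENCY HIDING: TIGHT BOUNDS FOR COHORT-OBLIVIOUS SET UNION FROM SECURE AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pollen computes the union of private sets with one call to secure aggregation. It hides how many clients hold each item by multiplying every insertion by a random field element, and it fails when these elements cancel. We ask whether such blinding is necessary and how much it must cost.

We study *cohort-oblivious* protocols, which include Pollen. Clients use independent randomness and reach the server only through secure sums, whose distribution depends only on the union, whoever takes part and whatever the server broadcasts. Suppose there are enough clients for three disjoint cohorts that can each hold the union. We prove that every such protocol, even with privacy error $1/100$, can be replaced by a blinded linear sketch of the same size.

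This determines the upload needed for at most $M$ items out of $V\ge 2M$ with failure probability $2^{-\lambda}$. For $5\le\lambda\le M$, one round costs $\log V+\lambda\pm O(1)$ bits per item. For every fixed number of rounds $R$ and every $\lambda\ge\max\{\log M,2R+5\}$, we determine the cost up to a constant factor. If also $R\ge2$ and $\lambda+\log V\le M^{1/3}$, it is $\log(V/M)+\log^{(R-1)}\lambda\pm O(1)$ bits per item. The matching protocols decode by exhaustive search. Finally, without cohort-obliviousness, we prove that a one-round statistical protocol for $n$ clients with independent randomness needs $\Omega(\min\{n,M\lambda\})$ bits per client if it tolerates collusion by four fifths of them.

## 1 INTRODUCTION

Secure Aggregation (SA) gives a server the sum of the clients' vectors and nothing else (Bonawitz et al., 2017). Pollen (Anonymous, 2026) uses one such sum to compute a labeled multiparty private set union (LMPSU): the union of the clients' index sets, with the total label of each index. Each client inserts its items into an invertible Bloom lookup table and scales the key, hash and count of each insertion by a random element of $\mathbb Z_p$. This hides the frequency of every item. It also adds a term $M/p$ to the failure probability, so each of the $M$ items pays for the full security parameter.

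The union itself does not require this payment. Over a prime $p>\max\{V,n\}$, the first $2M$ power sums of the items determine the union without error (Massey, 1969). However, they also reveal every frequency.

**Related Work of Union from Aggregation.** Computing an OR by adding random strings is a standard idea. It appears in the veto protocol of Broadbent and Tapp (2007), and Prio (Corrigan-Gibbs and Boneh, 2017) applies it to each element of the universe to compute a union. Mitzenmacher and Pagh (2018) combine the lookup tables of several parties linearly over a field.

Halevi et al. (2023) call one-round protocols of this kind *additive randomized encodings*, and characterize the two-party Boolean functions that have perfectly secure ones. Bitansky et al. (2025) show that every function has a statistically secure one for a fixed set of parties. Eriguchi and Hiwatashi (2025) prove per-party lower bounds for sum and threshold functions with correlated randomness. We know of no earlier lower bound showing that frequency hiding must be paid for on every item.

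**Related Work of Sketching and Equality Testing.** Li et al. (2014) and Hosseini et al. (2019) reduce streaming algorithms to linear sketches by using long streams. Our reduction is driven by privacy and can apply with only three clients. It uses a stable form of the theorem that idempotent probability measures are uniform on subgroups (Kawada and Itô, 1940; see also Saeki, 1968).

The extremes of our round trade-off are known from two-party equality testing. Sağlam and Tardos (2013) and Brody et al. (2016) obtain iterated logarithms. Huang et al. (2020) prove that $M$ equality tests need $\Omega(\lambda M^{1/R})$ bits in $R$ rounds, and nearly match this with about $\log^* M$ extra rounds. Our multi-round protocols adapt the schedules of these works, and our adversaries use their idea of following the instances that remain undetected.

These results leave two questions about Pollen. First, can a different encoding hide frequencies without spending $\lambda$ bits on every item? Second, if not, how much can further calls to SA save? Table 1 summarizes the answers.

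Table 1: Upload for the unlabeled union. Our rows concern cohort-oblivious protocols, in the parameter ranges given in the abstract.

| Protocol | Hides frequency | Rounds | Bits per item | Matching lower bound |
|---|---|---|---|---|
| Power sums | ✗ | 1 | $O(\log (Vn))$ | ✗ |
| One OR per element | ✓ | 1 | $(V/M)(\lambda+\log M)$ | ✗ |
| Pollen | ✓ | 1 | about $4\log p$ | ✗ |
| Theorem 2 | ✓ | 1 | $\log V+\lambda\pm O(1)$ | ✓ |
| Theorem 3 | ✓ | $R\ge2$ | $\log(V/M)+\log^{(R-1)}\lambda\pm O(1)$ | ✓ |

**Threat Model.** We treat SA as an ideal functionality and require statistical privacy. Clients share no secret randomness beyond what SA uses internally. As in Pollen, the server may broadcast anything, but all clients receive the same broadcast. We charge only the bits that a client submits to SA. Theorem 8 of Pollen simulates the aggregated table from the labeled union alone, without knowing which clients contributed or how many. We call this guarantee cohort-obliviousness and assume it everywhere except in Section 3.3.

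**Our Contributions.**

- We prove that every cohort-oblivious protocol, over any finite abelian groups, can be replaced by a blinded linear sketch of equal cost (Theorem 1).
- In this model we determine the one-round cost of LMPSU up to an additive $O(M+\lambda)$ bits (Theorem 2).
- In the same model we determine the unlabeled cost for every fixed number of rounds and all $\lambda\ge\max\{\log M,2R+5\}$ (Theorems 3 and 4). The answer can be asymptotically larger than both bounds suggested by equality testing.
- For one round and a colluding four-fifths majority, we remove cohort-obliviousness and prove a lower bound of $\Omega(\min\{n,M\lambda\})$ (Theorem 5).

## 2 NECESSITY OF RANDOM BLINDING

This section shows that hiding frequencies forces a linear structure. Notation is collected in Appendix A and all proofs are in Appendix B.

**Definition 1 (Aggregation Protocol).** *Client $i\in[n]$ holds a possibly empty set $S_i\subseteq[V]$ of at most $s$ items. A* cohort *$Q$ of at least $T$ clients takes part in all $R$ rounds. Its union $U=\bigcup_{i\in Q}S_i$ has at most $M$ items.*

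*In round $r$ the server broadcasts a message computed from its coins $\omega$ and the earlier sums. The broadcasts so far determine a finite abelian group $G_r$. Each client in $Q$ submits an element of $G_r$, computed from its identity, its set, its independent random tape and the broadcasts. The server receives the sum $y_r$. After round $R$ it outputs a set. The protocol has* error *$\varepsilon=2^{-\lambda}$ if, for every cohort and input, the output differs from $U$ with probability at most $\varepsilon$.*

A *script* $h$ is a sequence of $R$ broadcasts that the clients will answer. Write $G(h)=G_1\times\dots\times G_R$. The *cost* of the protocol is $\max_h\log|G(h)|$.

**Definition 2 (Cohort-Oblivious Privacy).** *For every fixed script, and any two cohorts and inputs with the same union, the two laws of $(y_1,\dots,y_R)$ are within statistical distance $1/100$.*

Pollen satisfies this with distance zero, its script being the choice of hash functions. Except in Section 3.3, we assume

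$$V\ge2M,\qquad n\ge3\max\{T,\lceil M/s\rceil\},\qquad \lambda\ge5. \tag{1}$$

Our proofs use correctness only when all $n$ clients take part, so telling the server the cohort would not help it.

**Definition 3 (Blinded Sketch).** *A blinded sketch assigns a subgroup $\Gamma_U(h)\le G(h)$ to each script $h$ and each set $U$ of at most $M$ items, so that:*

1. *$\Gamma_{U\cup U'}(h)=\Gamma_U(h)+\Gamma_{U'}(h)$ whenever $|U\cup U'|\le M$;*
2. *the projection $\Gamma_U^r$ of $\Gamma_U(h)$ to the first $r$ rounds depends only on the first $r$ broadcasts.*

*In round $r$, a client holding $S$ extends its earlier submissions uniformly at random within $\Gamma^r_S$.*

Under a fixed script the sums are uniform on $\Gamma_U(h)$. Against an adaptive server, $y_{\le r}$ is therefore uniform among the extensions of $y_{<r}$ in $\Gamma^r_U$, and privacy is perfect. In Pollen, $\Gamma_{\{\tau\}}$ is the line spanned by the table that contains only $\tau$.

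**Theorem 1 (Blinding Is Forced).** *Given a cohort-oblivious protocol with error $\varepsilon$, there is a blinded sketch with the same groups and the same server whose error is at most $2\varepsilon$.*

Write $\Pr_U$ for probabilities in an execution of this sketch with union $U$.

**Definition 4 (Missed Set).** *A set $W\subseteq U$ is* missed through round $r$ *if $y_{\le r}\in\Gamma^r_{U\setminus W}$. Every $W$ is missed through round $0$. An item $\tau$ is* lost *if $\{\tau\}$ is missed through round $R$.*

Subsets of missed sets are missed. The next two lemmas say that a correct protocol rarely loses an item, while a short round cannot avoid missing some.

**Lemma 1 (Lost Items Cause Errors).** *For a uniformly random $U$ of size $M$, we have $\mathbb E_U\Pr_U[\text{some item is lost}]\le4\varepsilon$.*

**Lemma 2 (Cancellation).** *Fix $\omega$, $U$, a possible prefix $y_{<r}$, and a set $W$ missed through round $r-1$. There are weights $w_\tau\ge0$ with $\sum_{\tau\in W}w_\tau\le\log|\Gamma_U^r|$ and a random set $Z\subseteq W$, coupled with $y_r$, such that $Z$ is missed through round $r$ and*

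$$\Pr[J\subseteq Z]\ge2^{-\sum_{\tau\in J}w_\tau}\qquad\text{for all }J\subseteq W.$$

*For $r=1$, the events $\tau\in Z$ are independent and have probabilities $2^{-w_\tau}$.*

**Necessity Result.** At cost $C$, Lemma 2 shows that each item is lost with probability at least $2^{-RC}$. Thus, under (1), no cohort-oblivious protocol has zero error, whatever its cost or number of rounds.

## 3 MINIMAL COST CHARACTERIZATION

### 3.1 One Round

In LMPSU each item carries a label in $\mathbb Z_p^d$, and the server must also output the total label of each item. Definition 2 is then required for inputs with the same labeled union. The unlabeled problem is the case $d=0$.

**Theorem 2 (One-Round Cost of LMPSU).** *Let $p>V$ be prime. The least cost $C$ of a one-round cohort-oblivious LMPSU protocol with error $2^{-\lambda}$ satisfies*

$$\boxed{-5M-2\ \le\ C-M\,(d\log p+\log V+\lambda)\ \le\ 4M+\lambda+2.}$$

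### 3.2 Multiple Rounds

Let $C_R$ be the least cost of an unlabeled $R$-round cohort-oblivious protocol with error $2^{-\lambda}$. Labels add at most $Md\log p$ bits (Section 4). When $\lambda$ is small compared with $M$, each further round replaces the blinding overhead by its logarithm.

**Theorem 3 (Per-Item Cost).** *Fix $R\ge2$. If $\lambda\ge\max\{\log M,2R+5\}$ and $\lambda+\log V\le M^{1/3}$, then*

$$\boxed{C_R=M\left(\log(V/M)+\log^{(R-1)}\lambda\pm O(1)\right),}$$

*where the constant depends only on $R$.*

For larger $\lambda$ a second effect appears. Suppose a round spends $c$ bits on $k$ undetected items. Typically a fraction $2^{-c/k}$ of them cancel. With probability $2^{-\lambda}$, a fraction $\lambda/c$ cancel. The protocol must be prepared for the larger fraction.

**Definition 5 (Cancellation Budget).** *For $c\ge\max\{M,\lambda\}$, set*

$$k_1=M,\qquad k_{r+1}=k_r\cdot\max\{2^{-c/k_r},\ \lambda/c\}.$$

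*Let $\Psi_R(M,\lambda)$ be the least such $c$ for which $k_R\le c/\lambda$.*

**Theorem 4 (Round–Error–Upload Trade-off).** *For all $R\ge1$ and $\lambda\ge\max\{\log M,2R+5\}$,*

$$\max\left\{M\log\frac VM-1,\ \frac{\Psi_R(M,\lambda)}{4R}\right\}\ \le\ C_R\ \le\ O(R)\cdot\left(M\log\frac VM+\Psi_R(M,\lambda)\right).$$

**Corollary 1 (Staircase).** *Fix $R\ge2$ and $\alpha>0$. Let $V=2M$, $\lambda=M^\alpha$ and $M\to\infty$.*

- *If $\alpha\le1-1/R$, then $C_R=\Theta(M\log^{(R-j)}M)$, where $j=\lceil\alpha/(1-\alpha)\rceil$.*
- *If $\alpha>1-1/R$, then $C_R=\Theta(\lambda M^{1/R})$.*

For example, three rounds with $\lambda=M^{0.6}$ cost $\Theta(M\log M)$. Both $M\log\log\lambda$ and $\lambda M^{1/3}$ are asymptotically smaller.

### 3.3 Known Cohorts

SA usually reveals who took part, so a protocol could let its sums depend on the cohort. With interaction this can help. Two clients can agree on random signs through one sum that a semi-honest server broadcasts. They can then add their signed indicator vectors over $\mathbb Z_3$, which computes the union privately with $O(V)$ bits and no error. For one round and many clients, however, the factor $\lambda$ remains.

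Consider one-round protocols that need to be correct only when all $n$ clients take part. Call such a protocol *$T$-private* if, for every set of at least $T$ clients and any two inputs on that set with the same union, the two laws of $(\omega,\text{sum over that set})$ are within distance $1/100$. This is necessary for privacy against a semi-honest server that colludes with the remaining clients when they hold empty sets.

**Theorem 5 (Lower Bound for Known Cohorts).** *Let $V\ge M$, $T\le n/5$ and $5\le\lambda\le\infty$. Every one-round $T$-private protocol with error $2^{-\lambda}$ has cost $\Omega(\min\{n,M\lambda\})$, with an absolute constant. This holds even if each client has at most one item.*

For $n\ge M\lambda$ and $\log V=O(\lambda)$, the protocol of Section 4 matches this bound. At zero error, the theorem says that even a single OR costs $\Omega(n)$ bits per client.

## 4 A MATCHING UNION PROTOCOL

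All our upper bounds are instances of Figure 1. Items that have been found are dropped, so later rounds can afford longer blinding strings for the few that remain.

> **PARAMETERS:** Capacities $1\le K_r\le M$, blinding lengths $\beta_r$ and a slack $\sigma$. Let $m_r=\lceil K_r\log(eV/K_r)+K_r\beta_r+\sigma\rceil$.
>
> **PROTOCOL:** The server sets $F=\varnothing$. In round $r=1,\dots,R$:
>
> 1. The server broadcasts $F$ and a uniformly random linear map $L_r:(\mathbb F_2^{\beta_r})^V\to\mathbb F_2^{m_r}$.
> 2. Client $i$ forms a vector $x_i$ with a fresh uniform block at each $\tau\in S_i\setminus F$ and zero blocks elsewhere. It submits $L_r(x_i)$ to SA.
> 3. The server looks for a preimage of the sum with at most $K_r$ nonzero blocks. If it finds one, it adds the positions of these blocks to $F$.
>
> The server outputs $F$.

Figure 1: Union by repeated blinding, at cost $\sum_r m_r$.

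**Security.** For any broadcast, $\sum_i x_i$ has independent uniform blocks on $U\setminus F$ and zero blocks elsewhere. The view of an adaptive server is therefore determined in law by $U$. The same holds for any set of honest clients and their union.

**Correctness.** Give each item of $U$ an independent uniform block in every round, and say that it *surfaces* in the first round in which its block is nonzero. At most $(eV/K_r)^{K_r}2^{K_r\beta_r}$ vectors have at most $K_r$ nonzero blocks. Each wrong one collides with the true one with probability $2^{-m_r}$. Hence the error is at most

$$R\,2^{-\sigma}+\Pr[\text{more than }K_r\text{ items surface in some round }r,\text{ or some item never surfaces}]. \tag{2}$$

**Labels.** Each client also submits $\sum_{\tau\in S_i}\tau^j\ell_i(\tau)\in\mathbb Z_p^d$ for $0\le j<M$. The sums depend only on the labeled union. Once $U$ is known, they determine the labels through a Vandermonde system.

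**Efficiency.** Step 3 is an exhaustive search. When $2^{\beta_r}>V$, one can replace $L_r$ by $2K_r$ Reed–Solomon syndromes over $\mathbb F_{2^{\beta_r}}$. These take $2K_r\beta_r$ bits and can be decoded in polynomial time.

## 5 CONCRETE COMPARISON

Pollen uses $p=2^{61}-1$ and about $1.33$ buckets per item, each with $d+3$ field elements. Table 2 evaluates the formulas for $d=1$, $V=2^{28}$, $M=15{,}400$ and $\lambda=43$, which are close to its sparsified Qwen2.5 configuration. Under (1), no one-round cohort-oblivious protocol for this functionality improves on Pollen by more than a factor of $2.6$.

Table 2: Calculated one-round upload per item, rounded, including the 61-bit label.

| Pollen | Syndromes over $\mathbb Z_p$ | Figure 1 | Lower bound |
|---|---|---|---|
| 325 bits | 183 bits | at most 136 bits | 127 bits |

## 6 CONCLUSION

Pollen's privacy guarantee forces random blinding. In one round this costs $\lambda$ bits per item, and Theorems 3 and 4 determine how interaction reduces that cost.

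Three problems remain open. Theorem 4 leaves a gap of $O(R^2)$ when $R$ grows. Theorem 5 does not settle known cohorts with $n\ll M\lambda$ or with fewer colluders. We also do not know efficient decoders that attain the leading constants. None of our lower bounds covers computationally private encodings or additional correlated randomness.

## A PRELIMINARIES

Logarithms are binary, and $\log^{(j)}$ is the $j$-fold iterate of $x\mapsto\log\max\{x,1\}$. We write $\Delta$ for statistical distance, $*$ for convolution and $u_\Gamma$ for the uniform law on a subgroup $\Gamma$.

**Subgroups.** We have $u_\Gamma*u_{\Gamma'}=u_{\Gamma+\Gamma'}$. If $\Gamma\ne\Gamma'$, then

$$\Delta(u_\Gamma,u_{\Gamma'})=1-\frac{|\Gamma\cap\Gamma'|}{\max\{|\Gamma|,|\Gamma'|\}}\ge\frac12. \tag{3}$$

**Counting.** For fixed $\omega$, the numbers $\prod_r|G_r|^{-1}$ sum to $1$ over all transcripts. A protocol of cost $C$ therefore has at most $2^C$ transcripts, and

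$$2^C\ge(1-\varepsilon)\binom VM\ge(1-\varepsilon)(V/M)^M. \tag{4}$$

**Information.** If $X_1,\dots,X_k$ are independent, then $\sum_iI(X_i;Y)\le H(Y)$. If $N$ and $X$ are independent, then $I(X;N+X)=H(N+X)-H(N)$, and Pinsker's inequality gives

$$\mathbb E_{x\sim X}\,\Delta(N+x,N+X)\le\sqrt{I(X;N+X)}. \tag{5}$$

The negative part of an information density has expectation less than $1$. By Markov's inequality, a density of mean at most $b$ exceeds $t>0$ with probability at most $(b+1)/t$.

**Overlap.** Let $\mathrm{ov}_N(g)=1-\Delta(N,N+g)$, so that $\mathrm{ov}_N(-g)=\mathrm{ov}_N(g)$. For independent $N,N'$, the product of two maximal couplings gives

$$\mathrm{ov}_{N+N'}(g+g')\ge\mathrm{ov}_N(g)\,\mathrm{ov}_{N'}(g'). \tag{6}$$

## B PROOFS

### B.1 Structure

The following lemma uses the standard correction of an approximate idempotent in a Banach algebra.

**Lemma 3 (Approximate Idempotents).** *If a law $\mu$ on a finite abelian group satisfies $\Delta(\mu*\mu,\mu)\le0.02$, then $\Delta(\mu,u_\Gamma)\le0.07$ for some subgroup $\Gamma$.*

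*Proof.* Work in the convolution algebra with the $\ell^1$ norm. Put $\nu=\mu^2-\mu$, so $\|\nu\|\le0.04$. The binomial series defines $z=(1+4\nu)^{-1/2}$, with $\|z-1\|\le0.84^{-1/2}-1<0.092$. Since $(2\mu-1)^2=1+4\nu$, the element $f=(1+(2\mu-1)z)/2$ satisfies $f^2=f$. Moreover,

$$\|f-\mu\|=\tfrac12\|(2\mu-1)(z-1)\|\le0.14.$$

The Fourier transform of $f$ is thus the indicator of a set $\Lambda$ of characters, and $|\hat\mu-1_\Lambda|\le0.14$ everywhere. In particular, $\Lambda$ contains the trivial character.

For $\chi\in\Lambda$ we have $\mathbb E_\mu|1-\chi|^2=2(1-\operatorname{Re}\hat\mu(\chi))\le0.28$. For $\chi,\psi\in\Lambda$, the triangle inequality gives $\mathbb E_\mu|1-\chi\psi|^2\le1.12$. Hence $\operatorname{Re}\hat\mu(\chi\psi)\ge0.44$, which forces $\chi\psi\in\Lambda$. So $\Lambda$ is a subgroup, and $f$ is the uniform law on its annihilator. □

**Proof of Theorem 1 (Blinding Is Forced)**

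*Proof.* By (1), the clients split into three cohorts, each of which can hold any set of at most $M$ items. Fix a script $h$ and a set $U$. Let $\mu,\mu'$ be the laws of the sums of two disjoint cohorts that each have union $U$. The combined cohort has law $\mu*\mu'$ and the same union. By privacy,

$$\Delta(\mu*\mu,\mu)\le\Delta(\mu,\mu')+\Delta(\mu*\mu',\mu)\le0.02.$$

Lemma 3 gives a subgroup $\Gamma_U(h)$. By privacy again, the law of *every* cohort and input with union $U$ is within $0.08$ of $u_{\Gamma_U(h)}$.

**The subgroups form a blinded sketch.** Let two disjoint cohorts hold $U$ and $U'$, with $|U\cup U'|\le M$. The law of their total is within $0.16$ of $u_{\Gamma_U+\Gamma_{U'}}$ and within $0.08$ of $u_{\Gamma_{U\cup U'}}$. By (3), these subgroups are equal.

If two scripts share their first $r$ broadcasts, then $y_{\le r}$ has the same law under both. The uniform laws on the two projections of $\Gamma_U$ are then within $0.16$, so the projections are equal by (3).

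**Pointwise domination.** Write $\Gamma=\Gamma_U(h)$, $a=\min\{|\Gamma|\mu,1\}$ and $a'=\min\{|\Gamma|\mu',1\}$. Both functions have mean at least $0.92$ on $\Gamma$. Since $xx'\ge x+x'-1$ on $[0,1]^2$, every $g\in\Gamma$ satisfies

$$(\mu*\mu')(g)\ge|\Gamma|^{-2}\sum_{x\in\Gamma}a(x)\,a'(g-x)\ge\frac{0.84}{|\Gamma|}. \tag{7}$$

**Adaptivity.** Choose the two cohorts to partition $[n]$, and fix $\omega$. A transcript $y$ determines a script $h(y)$. For any client tapes, the adaptive execution produces $y$ exactly when the execution under the fixed script $h(y)$ does. This is true for both the original protocol and the sketch. By (7), every transcript is at most $1/0.84$ times as likely in the sketch as in the original protocol. Summing over transcripts with a wrong output and averaging over $\omega$ proves the theorem. □

**Proof of Lemma 1 (Lost Items Cause Errors)**

*Proof.* Fix $\omega$. If $\tau$ is lost in $y$, then $\Pr_U[y]=1/|\Gamma_U^R|\le1/|\Gamma^R_{U\setminus\tau}|=\Pr_{U\setminus\tau}[y]$. Averaging over $\omega$,

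$$\Pr\nolimits_U[\text{some item is lost}]\le\Pr\nolimits_U[\text{output}\ne U]+\sum_{\tau\in U}\Pr\nolimits_{U\setminus\tau}[\text{output}=U].$$

The first term is at most $2\varepsilon$. Sum the second over all $U$ of size $M$, and group the terms by $U\setminus\tau$. Each group consists of disjoint error events, so the total is at most $2\varepsilon\binom V{M-1}\le2\varepsilon\binom VM$. □

**Proof of Lemma 2 (Cancellation)**

*Proof.* The groups $\Gamma^r$ are determined by $\omega$ and $y_{<r}$. List $W$ as $\tau_1,\dots,\tau_k$. Set $A_0=\Gamma^r_{U\setminus W}$ and $A_i=A_{i-1}+\Gamma^r_{\{\tau_i\}}$, so that $A_k=\Gamma_U^r$. Choose a set $B_i\subseteq\Gamma^r_{\{\tau_i\}}$ of coset representatives for $A_i/A_{i-1}$, and let $w_{\tau_i}=\log|B_i|$. These weights sum to at most $\log|A_k|$.

Draw $a\in A_0$ and $x_i,x_i'\in B_i$ independently and uniformly. Define

$$v=a+\sum_i(x_i-x_i'),\qquad Z=\{\tau_i:x_i=x_i'\}.$$

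The sum $a+\sum_ix_i$ is uniform on $A_k$, and hence so is $v$. We always have $v\in\Gamma^r_{U\setminus Z}$. The events $\tau_i\in Z$ are independent with probabilities $2^{-w_{\tau_i}}$. This proves the case $r=1$.

For $r>1$, let $\pi$ be the projection to the first $r-1$ rounds, and let $\mathcal E$ be the event $\pi v=y_{<r}$. Given $\mathcal E$, the element $v$ has the conditional law of $y_{\le r}$. We have $\Pr[\mathcal E]=1/|\pi A_k|$, and $y_{<r}\in\pi A_0$ by assumption. Therefore

$$\Pr[\mathcal E\mid J\subseteq Z]=\frac1{|\pi A_0|}\Pr\Big[\sum_{\tau_i\notin J}\pi x_i\equiv\sum_{\tau_i\notin J}\pi x_i'\pmod{\pi A_0}\Big]\ge\frac1{|\pi A_k|}.$$

The inequality holds because two independent, identically distributed elements of $\pi A_k/\pi A_0$ agree with probability at least $|\pi A_0|/|\pi A_k|$. Bayes' rule gives $\Pr[J\subseteq Z\mid\mathcal E]\ge\Pr[J\subseteq Z]$, as required. □

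### B.2 Cost Bounds

**Proof of Theorem 2 (One-Round Cost of LMPSU)**

*Proof.* **Upper bound.** In Figure 1 take $K_1=M$, $\beta_1=\lceil\lambda+\log M\rceil+1$ and $\sigma=\lambda+1$. By (2), the error is at most $2^{-\sigma}+M2^{-\beta_1}\le\varepsilon$. We have $m_1\le M(\log V+\lambda+4)+\lambda+2$, and the labels add $Md\log p$.

**Lower bound.** Apply Theorem 1 to inputs whose labels are all zero. Apply Lemma 2 with $W=U$ and $|U|=M$, and let

$$\rho(\omega,U)=1-\prod_{\tau\in U}(1-2^{-w_\tau}).$$

Lemma 1 gives $\mathbb E\rho\le4\varepsilon$, so $\rho\le16\varepsilon\le1/2$ with probability at least $3/4$. In that case $\sum_\tau2^{-w_\tau}\le-\ln(1-\rho)\le32\varepsilon$. The AM–GM inequality then gives

$$|\Gamma_U|\ge2^{\sum_\tau w_\tau}\ge\left(\frac M{32\varepsilon}\right)^M. \tag{8}$$

Now let two cohorts hold $U$ with zero labels, and let the third hold $U$ with total labels $\ell$. Write $\mu_{U,\ell}$ for the law of the third sum. By (7), the law of the total dominates $0.84\,u_{\Gamma_U}*\mu_{U,\ell}$. So the server decodes a sample from $u_{\Gamma_U}*\mu_{U,\ell}$ as $(U,\ell)$ except with probability $2\varepsilon$, on average over $\omega$. For uniform $(U,\ell)$ and random $\omega$, this conditional error is at most $1/2$ with probability at least $3/4$.

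Hence there is an $\omega$ for which half of the pairs $(U,\ell)$ satisfy both this condition and (8). Every point has mass at most $1/|\Gamma_U|$ under $u_{\Gamma_U}*\mu_{U,\ell}$. Each such pair is therefore the output on at least $|\Gamma_U|/2$ group elements. These sets of elements are disjoint, so

$$2^C\ge\frac14\binom VMp^{dM}\left(\frac M{32\varepsilon}\right)^M\ge\frac14\left(\frac{Vp^d}{32\varepsilon}\right)^M.\qquad\square$$

**Proof of Theorem 3 (Per-Item Cost)**

*Proof.* **Lower bound.** Pass to the blinded sketch, and fix $\tau\in U$. Let $e_r(\tau)=\log[\Gamma^r_U:\Gamma^r_{U\setminus\tau}]$, with $e_0(\tau)=0$. The increment $a_r=e_r(\tau)-e_{r-1}(\tau)$ is determined before $y_r$ is drawn. It is nonnegative, because projection cannot increase an index. If $\tau$ is missed through round $r-1$, counting extensions shows that it is missed through round $r$ with probability exactly $2^{-a_r}$.

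Define

$$\Phi_r=e_r(\tau)+\mathbf 1[\tau\text{ is missed through round }r]\cdot\log^{(R-r)}(2^\lambda).$$

For $a,x\ge0$ we have $a+2^{-a}x\ge\log\max\{x,1\}$. Thus $\mathbb E\Phi_r\ge\mathbb E\Phi_{r-1}$, and

$$\mathbb E\,e_R(\tau)+2^\lambda\Pr\nolimits_U[\tau\text{ is lost}]\ge\log^{(R-1)}\lambda.$$

Build $\Gamma^R_U$ by adding one item at a time. Adding $\tau$ to a subgroup $A\le\Gamma^R_{U\setminus\tau}$ multiplies its order by $[\Gamma^R_{\{\tau\}}:\Gamma^R_{\{\tau\}}\cap A]\ge2^{e_R(\tau)}$. Hence $\sum_\tau e_R(\tau)\le\log|\Gamma^R_U|$. For uniform $U$ of size $M$, Lemma 1 now gives

$$H(y\mid U,\omega)=\mathbb E\log|\Gamma^R_U|\ge M(\log^{(R-1)}\lambda-4).$$

By Fano's inequality, $I(U;y\mid\omega)\ge(1-2\varepsilon)M\log(V/M)-1$. The sum of these two quantities is $H(y\mid\omega)$, which is at most the cost. Finally, $2\varepsilon M\log(V/M)\le2\log V=O(M)$.

**Upper bound.** Set $\sigma=2\lambda$, $\beta_R=\lceil3\lambda\rceil$ and $\beta_r=\max\{1,\lceil\log\beta_{r+1}\rceil\}$. By induction, $\beta_{R-j}\le\log^{(j)}\lambda+3$ for $j\ge1$.

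Let $q_r$ be the probability that an item surfaces in round $r$. Then $q_r\le2^{1-r}$. For $r\ge2$ we also have $q_r\beta_r\le2^{2-r}2^{-\beta_{r-1}}\beta_r\le2^{2-r}$.

Take $K_r=\min\{M,\lceil Mq_r+\sqrt{M\lambda}\rceil\}$. By Hoeffding's inequality, round $r$ overflows with probability at most $2^{-2\lambda}$. Some item never surfaces with probability at most $M2^{-3\lambda}\le2^{-2\lambda}$. By (2), the error is at most $(2R+1)2^{-2\lambda}\le\varepsilon$.

The function $k\mapsto k\log(eV/k)$ is increasing and subadditive on $[0,V]$. The cost is therefore at most

$$M\sum_rq_r\left(\log\frac{eV}M+\log\frac1{q_r}+\beta_r\right)+O\!\left(R\sqrt{M\lambda}\,(\log V+\lambda)\right).$$

The first term is at most $M(\log(V/M)+\beta_1+O(1))$. The second is $O(RM)$, because $\lambda+\log V\le M^{1/3}$. □

**Proof of Theorem 4 (Round–Error–Upload Trade-off)**

*Proof.* **Lower bound.** The first term follows from (4). For the second, take a protocol of cost $C$, pass to its blinded sketch, and let $c=4RC$. By (4), $C\ge M/2$, so $c\ge2M$. Each item is lost with probability at least $2^{-RC}$, so Lemma 1 gives $RC\ge\lambda-2$ and hence $c\ge\lambda$.

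Suppose the sequence of Definition 5 has $k_R>c/\lambda$. Since it is nonincreasing, every $k_r$ exceeds $c/\lambda$. Consider a prefix for which a set $W$ with $|W|\ge k_r$ is missed through round $r-1$. Put $b=c/k_r$, so $2\le b<\lambda$. The weights of Lemma 2 have mean at most $C/k_r=b/(4R)$. We use them in two ways.

- Let $J$ consist of the $\lceil k_r\lambda/c\rceil$ lightest items. Then $1\le|J|\le2\lambda/b$. So $J$ is missed through round $r$ with probability at least $2^{-\lambda/(2R)}$.
- By Jensen's inequality, $\mathbb E|Z|/|W|\ge2^{-b/(4R)}$. Since $|Z|\le|W|$, we have $|Z|\ge2^{-b}k_r$ with probability at least $2^{-b/(4R)}-2^{-b}\ge2^{-\lambda/(4R)-1}$.

Thus, with conditional probability at least $2^{-\lambda/(2R)-1}$, a nonempty set of size at least $k_{r+1}$ is missed through round $r$. Start from $W=U$ and apply this $R$ times. For every $U$ of size $M$, some item is lost with probability at least $2^{-\lambda/2-R}$. This exceeds $4\varepsilon$ when $\lambda\ge2R+5$, contradicting Lemma 1. Hence $\Psi_R\le4RC$.

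**Upper bound.** Let $c=\Psi_R$, and let $R'\le R$ be the first index with $k_{R'}\le c/\lambda$. Use $R'$ rounds with $K_r=\lceil k_r\rceil$ and $\sigma=2\lambda$. Set $\beta_r=\lceil6c/k_r\rceil$ for $r<R'$ and $\beta_{R'}=\lceil3\lambda\rceil$. For $r<R'$ we have $1<k_r\le c$, and $K_{R'}\le2c/\lambda$. So every round has $K_r\beta_r=O(c)$ and costs $O(M\log(V/M)+c)$.

Suppose at most $K_r$ items remain before round $r<R'$, and put $b=c/k_r\ge1$. By definition, $K_{r+1}\ge k_r2^{-b}$ and $K_{r+1}\ge\lambda/b$. The probability that at least $K_{r+1}$ items remain after the round is at most

$$\left(\frac{eK_r2^{-6b}}{K_{r+1}}\right)^{K_{r+1}}\le\left(2e\,2^{-5b}\right)^{K_{r+1}}\le2^{-2bK_{r+1}}\le2^{-2\lambda}.$$

An item remains after round $R'$ with probability at most $M2^{-3\lambda}\le2^{-2\lambda}$. By (2), the error is at most $2R\,2^{-2\lambda}\le\varepsilon$. □

**Proof of Corollary 1 (Staircase)**

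*Proof.* By Theorem 4, $C_R=\Theta(\Psi_R)$. Put $b_r=c/k_r$. Then $b_1=c/M$ and $b_{r+1}=b_r\min\{2^{b_r},c/\lambda\}$, and the requirement is $b_R\ge\lambda$.

Suppose $\alpha>1-1/R$. The bound $b_R\le(c/M)(c/\lambda)^{R-1}$ forces $c\ge\lambda M^{1/R}$. At this value $b_1$ is a positive power of $M$. For large $M$, every minimum then equals $c/\lambda$, and $b_R=\lambda$.

Suppose $\alpha\le1-1/R$, so that $1\le j<R$. Taking $c=M\log^{(R-j)}M$ gives $b_{R-j}\ge\log M$ for large $M$. Each of the last $j$ steps multiplies by at least $M^{1-\alpha}$, so $b_R\ge\lambda$.

Conversely, let $c=\Psi_R$, which we now know is at most $M\log M$. Since $(j-1)(1-\alpha)<\alpha$, we have $b_{R-j+1}\ge\lambda(c/\lambda)^{1-j}=M^{\Omega(1)}$. The bound $b_{r+1}\le4^{b_r}$ then gives $b_1=\Omega(\log^{(R-j)}M)$. □

### B.3 Known Cohorts

Here an empty client may add arbitrary noise, and there need not be any exact subgroup structure. We instead find cancellations that hold up to the noise of other clients.

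**Lemma 4 (Coupling Through Noise).** *Let $N$ be independent of $A$ and $B$, with $I(A;N+A)\le b$ and $I(B;N+B)\le b$. Put $\theta=2^{-100(b+1)}/100$.*

1. *Some coupling of $A$ and $B$ has $\Pr[\mathrm{ov}_N(A-B)<\theta]\le\Delta(N+A,N+B)+0.03$.*
2. *$\Pr_{x\sim A}[\mathbb E_A\,\mathrm{ov}_N(A-x)<\theta]\le0.03$.*

*Proof.* Let $P$, $P'$ and $P_x$ be the laws of $N+A$, $N+B$ and $N+x$, and let $L=2^{100(b+1)}$. Couple $Y\sim P$ and $Y'\sim P'$ maximally. Then draw $A$ from its posterior given $Y$ and, independently, $B$ from its posterior given $Y'$.

Let $\mathcal E$ be the event that $Y=Y'$, $P_A(Y)\le LP(Y)$ and $P_B(Y')\le LP'(Y')$. The information density bound of Appendix A gives $\Pr[\mathcal E^c]\le\Delta(P,P')+0.02$. On $\mathcal E$, the outcome $(Y,A,B)=(y,x,x')$ has probability

$$\Pr[A=x]\Pr[B=x']\cdot\min\{P(y),P'(y)\}\,\frac{P_x(y)}{P(y)}\,\frac{P_{x'}(y)}{P'(y)}.$$

The part after the dot is at most $L\min\{P_x(y),P_{x'}(y)\}$. Summing over $y$,

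$$\Pr[\mathcal E,\,A=x,\,B=x']\le L\Pr[A=x]\Pr[B=x']\,\mathrm{ov}_N(x-x').$$

Since $L\theta=0.01$, summing over pairs with overlap below $\theta$ proves part 1. For part 2, give $B$ the law of $A$, and sum over all $x$ and over those $x'$ with $\mathbb E_A\,\mathrm{ov}_N(A-x')<\theta$. □

**Proof of Theorem 5 (Lower Bound for Known Cohorts)**

*Proof.* Let the cost be $C$, so $C\ge1$. We may assume $C\le10^{-6}n$, and hence $n\ge10^6$. Replacing $M$ by $\min\{M,\lfloor n/10\rfloor\}$ changes $\min\{n,M\lambda\}$ by at most a constant factor, so assume $M\le n/10$. The server distinguishes the $2^M$ subsets of $[M]$, which gives $C\ge M/2$.

**Setup.** Sample $\omega$, a uniform $\tau\in[M]$ and a uniform assignment of roles, independently. The roles are two clients $a,a'$ and four disjoint blocks of $\lceil n/5\rceil$ other clients. In each block, $M$ clients are numbered $1,\dots,M$. In the *base input*, a client numbered $j<\tau$ holds $\{j\}$ and every other client holds $\varnothing$.

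Let $N_1,\dots,N_4$ be the block sums on the base input. Let $O$ and $X$ be the messages of $a$ on $\varnothing$ and $\{\tau\}$, and define $O',X'$ likewise for $a'$. Complete the setup by sampling values $o\sim O$ and $o'\sim O'$, and put $D=X-o$ and $D'=X'-o'$. Distances and mutual informations below are computed with the setup fixed, and then averaged over it.

The base input and the input in which both $a$ and $a'$ hold $\{\tau\}$ have different unions. The two error probabilities sum to at least one minus the distance between the two laws of the sum. Distance is jointly convex and does not increase when independent noise is added. Hence

$$2\varepsilon\ge\mathbb E\,\mathrm{ov}_{N_1+N_2+N_3+N_4}(D+D'). \tag{9}$$

**Estimates for one block.** Fix a block with sum $N$. Put $\delta=0.01$ and $\eta=0.004$.

Give the items $1,\dots,M$ to a random sequence of distinct clients, and add their messages one at a time. The entropy increments sum to at most $C$. The clients numbered below $\tau$, followed by $a$, are distributed as the first $\tau$ clients of this sequence. Adding the rest of the block can only reduce mutual information. The same applies to $a'$, so

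$$\mathbb E\,I(D;N+D)\le C/M,\qquad\mathbb E\,I(D';N+D')\le C/M. \tag{10}$$

Let $\mathcal P$ consist of $a$ and the unnumbered clients of the block, so $|\mathcal P|\ge n/10$. Given $\mathcal P$ and the other roles, $a$ is uniform in $\mathcal P$. The messages of $\mathcal P$ are independent, and the sum $N+O$ does not depend on which member is called $a$. Thus $\mathbb E\,I(O;N+O)\le C/|\mathcal P|\le\eta^2$. By (5) and symmetry,

$$\mathbb E\,\Delta(N+o,N+O)\le\eta,\qquad\mathbb E\,\Delta(N+o',N+O')\le\eta.$$

The block together with $a,a'$ has at least $T$ clients. Privacy gives $\mathbb E\,\Delta(N+X+O',N+O+X')\le\delta$. Therefore

$$\mathbb E\,\Delta(N+D,N+D')\le\delta+2\eta. \tag{11}$$

Next, let $a'$ hold $\{\tau\}$, and let each client in $\mathcal P$ independently hold $\{\tau\}$ or $\varnothing$ with equal probability. Write the sum of the block, $a$ and $a'$ as $\Sigma=\Sigma^-+Y$, where $Y$ is the message of $a$. The union is always $[\tau]$. Privacy and convexity give $\mathbb E\,\Delta(\Sigma,N+X+o')\le\delta+\eta$.

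The symmetry argument above also gives $\mathbb E\,I(Y;\Sigma)\le\eta^2$. Since $Y$ is an equal mixture of $X$ and $O$, (5) yields $\mathbb E\,\mathbb E_{x\sim X}\Delta(\Sigma^-+x,\Sigma^-+o)\le2\eta$. Adding an independent $Y$ and translating gives $\mathbb E\,\mathbb E_{u\sim D}\Delta(\Sigma-u,\Sigma)\le2\eta$. As $N+D$ is a translate of $N+X+o'$, we obtain

$$\mathbb E\,\mathbb E_{u\sim D}\,\Delta(N+D-u,N+D)\le2\delta+4\eta. \tag{12}$$

**Good setups.** Let $b=20C/M$, let $\theta$ be as in Lemma 4, and define

$$\zeta=\mathbb E_{u\sim D}\big[\Delta(N_1+D-u,N_1+D)+\Delta(N_2+D-u,N_2+D')\big].$$

By (11) and (12), $\mathbb E\zeta\le5\delta+10\eta<1/8$. Call the setup *good* if $\zeta\le1/2$, $I(D;N_i+D)\le b$ for $i=1,2,3$, and $I(D';N_i+D')\le b$ for $i=2,4$. By (10) and Markov's inequality, the setup is good with probability at least $1/2$.

**Cancellation.** Fix a good setup, and draw $u,v\sim D$ independently. We apply Lemma 4(1) twice.

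- For each $v$, couple $D-v$ with $D$ through $N_1$. Use this coupling to draw $g\sim D$ given $u-v$.
- For each $u$, couple $D-u$ with $D'$ through $N_2$. Use this coupling to draw $g'\sim D'$ given $v-u$.

By both parts of Lemma 4, except with probability $\zeta+0.12<1$, all four quantities

$$\mathrm{ov}_{N_1}(g-u+v),\qquad\mathrm{ov}_{N_2}(g'-v+u),\qquad\mathbb E_D\,\mathrm{ov}_{N_3}(D-g),\qquad\mathbb E_{D'}\,\mathrm{ov}_{N_4}(D'-g')$$

are at least $\theta$. Fix values $u,v,g,g'$ for which this holds. The four arguments sum to $D+D'$. By (6) and the independence of $D$ and $D'$, the expected overlap in (9) is at least $\theta^4$ for this setup.

Hence $2\varepsilon\ge\theta^4/2$. Taking logarithms and using $C\ge M/2$,

$$\lambda\le8000\,C/M+429\le9000\,C/M.\qquad\square$$
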